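\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\s}{\bm{s}}
\newcommand{\va}{\bm{a}}
\newcommand{\vv}{\bm{v}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\X}{\bm{X}}
\newcommand{\W}{\bm{W}}
\newcommand{\HH}{\bm{H}}
\newcommand{\B}{\bm{B}}
\newcommand{\M}{\bm{M}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\PP}{\bm{P}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

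\title{Exact boundary rates of the majorization-minimization Bregman proximal gradient algorithm with extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The majorization-minimization Bregman proximal gradient algorithm with extrapolation (MMBPGe) computes nonnegative matrix factorizations under the Kullback--Leibler divergence.
It combines a logarithmic barrier, Nesterov's momentum, and a restart test with a parameter $\rho\in(0,1]$.
In this paper, we determine how fast it approaches a solution with zero entries.
Near any minimizer satisfying the second-order sufficient condition, we prove that the objective gap is $O(k^{-2}+(1-\rho)k^{-1})$, uniformly in $\rho$ and without convexity.
Under strict complementarity, the gap is $\Theta(k^{-1})$ for every $\rho<1$ and $\Theta(k^{-2})$ for $\rho=1$, and no restart rule achieves $o(k^{-2})$.
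For $\rho=1$, the asymptotic behavior is universal.
The ratio of consecutive restart times tends to an absolute constant $\kappa\approx2.3$, and $k^2$ times the gap follows a log-periodic profile multiplied by the number of zeros over the step-size.
The constant and the profile come from the Lane--Emden equation $\Delta u+u^2=0$ in $\R^4$.
\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) approximates a matrix $\X\in\R_+^{m\times n}$ by a product of two nonnegative matrices.
For count data, the usual model is based on the Kullback--Leibler (KL) divergence~\cite{LS}:
\begin{align}\label{prob:nmf}
\min_{\W\in\R_+^{m\times r},\,\HH\in\R_+^{r\times n}}\ \sum_{i,j}\Bigl(X_{ij}\log\frac{X_{ij}}{(\W\HH)_{ij}}-X_{ij}+(\W\HH)_{ij}\Bigr)+g(\W,\HH),
\end{align}
where $g$ is a regularizer. We refer to~\eqref{prob:nmf} as KL-NMF.

Takahashi, Tanaka, and Ikeda~\cite{TTI} applied the Bregman proximal gradient algorithm (BPG)~\cite{BBT,BSTV} to a majorizer of the loss, using the kernel $\phi(\x)=\sum_i(-\log x_i+x_i^2/2)$.
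Their extrapolated method, MMBPGe, uses Nesterov's momentum~\cite{Nes} with an adaptive restart in the spirit of~\cite{OC}.
The momentum is discarded when the extrapolated point $\y$ is not positive or when
\begin{align}\label{test}
D_\phi(\x^k,\y)>\rho D_\phi(\x^{k-1},\x^k).
\end{align}
This comparison of Bregman distances was used for line search by Zhang \textit{et al.}~\cite{Zhang} and for restarts by Takahashi \textit{et al.}~\cite{TFT}.
The algorithm accepts any $\rho\in(0,1]$.
Its analysis in~\cite{TTI} needs roughly $\rho<1/2$ at the largest step-sizes and gives no rate, while its experiments use $\rho=0.999$.

The barrier keeps all iterates positive, but the factors one looks for have zeros.
With $\ell_1$ regularization and $r\geq2$, every local minimizer has some (Proposition~\ref{prop:zeros}).
How fast does MMBPGe produce these zeros, and when does it restart on the way?

Existing results do not answer this question.
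Under relative smoothness alone, the worst-case rate $O(k^{-1})$ of Bregman methods cannot be improved~\cite{DTAB}.
Hanzely \textit{et al.}~\cite{HRX} and Yamashita \textit{et al.}~\cite{YTT} obtained $O(k^{-2})$ for convex problems when certain adaptively chosen parameters stay bounded.
The sufficient condition for this in~\cite[Theorem 3.6]{YTT} requires an interior minimizer.
Restarts appear as heuristics in~\cite{HRX,Sci}.
Without momentum, Azizian \textit{et al.}~\cite{AIMM} showed that local rates at the boundary depend on the kernel, and De Marchi \textit{et al.}~\cite{DMT} studied mirror descent with logarithmic barriers.
Chirinos-Rodr\'iguez \textit{et al.}~\cite{CDFS} obtained linear convergence in KL regression by moving the singularity of the barrier outside the feasible set.
For the barrier itself, the scaled Kurdyka--\L{}ojasiewicz property of Chen \textit{et al.} fails at the boundary even for a linear objective~\cite[Example 2]{CFS}.

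In this paper, we show that MMBPGe converges locally at the rate $O(k^{-2}+(1-\rho)k^{-1})$ for all $\rho\in(0,1]$ (Theorem~\ref{thm:upper}).
To our knowledge, this is the first $O(k^{-2})$ guarantee at boundary solutions for an extrapolated BPG with a logarithmic barrier that assumes nothing about the parameters generated during the run.
The order $k^{-2}$ is optimal among all restart rules (Theorem~\ref{thm:lower}).
Under strict complementarity, we also find the leading term of the error, both for $\rho<1$ (Theorem~\ref{thm:sub}) and for $\rho=1$ (Theorem~\ref{thm:main}).

The mechanism is as follows.
Nesterov's momentum corresponds to the damping $3/t$~\cite{SBC}, which is the first-order term of the radial Laplacian in $\R^4$ (see~\cite{CEG} for this link between vanishing damping and elliptic equations).
The barrier multiplies the gradient by $x_i^2$.
A vanishing entry therefore follows $u''+3u'/t+u^2=0$ after rescaling.
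For $\rho=1$, the test~\eqref{test} is decided by the asymmetry of $D_\phi$, and it couples all vanishing entries.
We prove that this coupling synchronizes them, whatever their number and their initial ratios.

Section~\ref{sec:pre} describes the setting and proves two inequalities for the Lane--Emden equation.
Section~\ref{sec:upper} establishes the upper bound, and Section~\ref{sec:exact} derives the exact rates.
Section~\ref{sec:nmf} verifies the assumptions for KL-NMF, and Section~\ref{sec:con} concludes.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\x_A$ for the subvector indexed by $A$, and $\|\vv\|_{\M}^2=\langle\vv,\M\vv\rangle$.
For a differentiable function $h$, convex or not, $D_h(\x,\y)=h(\x)-h(\y)-\langle\nabla h(\y),\x-\y\rangle$.
The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $k$ or $\rho$.
The relation $a\asymp b$ means $cb\leq a\leq Cb$.

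\section{Preliminaries}\label{sec:pre}
\subsection{The Algorithm}
We consider the following problem and kernel, where $\mu_i,\eta_i,\nu\geq0$:
\begin{align*}
\min_{\x\in\R_+^d}\Psi(\x):=f(\x)+g(\x),\quad
g(\x)=\sum_i\Bigl(\mu_ix_i+\frac{\eta_i}{2}x_i^2\Bigr),\quad
\phi(\x)=\sum_i\Bigl(-\log x_i+\frac\nu2x_i^2\Bigr).
\end{align*}
This covers the $\ell_1$ and squared Frobenius norm regularizers of~\cite{TTI}.
Let $\theta_0=1$ and $\gamma_0=0$. For $j\geq1$, let $\theta_j=\frac12\bigl(1+(1+4\theta_{j-1}^2)^{1/2}\bigr)$ and $\gamma_j=(\theta_{j-1}-1)/\theta_j$.
The increments $\theta_j-\theta_{j-1}$ lie in $(1/2,1)$ and tend to $1/2$. Hence
\begin{align}\label{gamma}
\gamma_j\in\{0\}\cup[\tfrac15,1),\qquad \frac1{j+1}\leq1-\gamma_j\leq\frac4{j+2},\qquad j(1-\gamma_j)\to3.
\end{align}
Algorithm~\ref{alg} is MMBPGe, written with a counter $j_k$ of the iterations since the last restart.
It uses the auxiliary function $\hat f_k=\hat f_{\x^k}$ and the step-size $\lambda_k=\Lambda(\x^k)$ of Assumption~\ref{as:aux} below.

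\begin{algorithm}[ht]
\caption{MMBPGe~\cite{TTI}}\label{alg}
\KwIn{$\x^0=\x^{-1}\in\R_{++}^d$, $\rho\in(0,1]$, and $j_{-1}=-1$.}
\For{$k=0,1,2,\ldots$}{
Set $j_k=j_{k-1}+1$ and form the trial point $\y=\x^k+\gamma_{j_k}(\x^k-\x^{k-1})$\;
If $\y\notin\R_{++}^d$ or~\eqref{test} holds, reset $j_k=0$\;
Set $\beta_k=\gamma_{j_k}$ and $\y^k=\x^k+\beta_k(\x^k-\x^{k-1})$\;
$\x^{k+1}=\argmin_{\z}\{\langle\nabla\hat f_k(\y^k),\z-\y^k\rangle+g(\z)+\lambda_k^{-1}D_\phi(\z,\y^k)\}$\;
}
\end{algorithm}

We call $k$ a \emph{restart} if $j_k=0$. An \emph{epoch} is the interval between two consecutive restarts.
By an \emph{arbitrary restart rule}, we mean any way of choosing the restarts that keeps $\y^k$ positive.

\subsection{Assumptions}
Fix $\x^*\in\R_+^d$. Let $A=\{i\mid x_i^*=0\}$, $I=\{i\mid x_i^*>0\}$, $N=|A|$, and $\Psi^*=\Psi(\x^*)$.

\begin{assumption}\label{as:aux}
On an open ball $U\subset\R^d$ centered at $\x^*$, the function $f$ is $\mathcal C^2$, a map $\bm b:U\to\R^d$ is $\mathcal C^1$, and $\Lambda:U\to(0,\infty)$ is Lipschitz continuous.
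For each $\x\in U\cap\R_{++}^d$, we have $\bm b(\x)\geq\bm0$, and $\hat f_{\x}$ is a $\mathcal C^1$ function on $\R_{++}^d$ with the following properties.
\begin{enumerate}
\item[(i)] $\hat f_{\x}\geq f$, $\hat f_{\x}(\x)=f(\x)$, and $\phi-\Lambda(\x)\hat f_{\x}$ is convex.
\item[(ii)] $\partial_i\hat f_{\x}(\y)=\partial_if(\y)+b_i(\y)-b_i(\x)x_i/y_i$ for all $i$ and $\y\in U\cap\R_{++}^d$.
\end{enumerate}
\end{assumption}

Condition (ii) holds for the majorizer of KL-NMF (Section~\ref{sec:nmf}). It also holds, with $\bm b=\bm0$, for $\hat f_{\x}=f$.
We set $\lambda_*=\Lambda(\x^*)$ and $\s=\nabla\Psi(\x^*)$.

\begin{assumption}[Second-order sufficient condition]\label{as:sosc}
We have $\s_A\geq\bm0$ and $\s_I=\bm0$. Moreover, $\langle\e,\nabla^2\Psi(\x^*)\e\rangle>0$ for all $\e\neq\bm0$ with $\e_A\geq\bm0$ and $\langle\s,\e\rangle=0$.
\end{assumption}

Assumptions~\ref{as:aux} and~\ref{as:sosc} are in force throughout Sections~\ref{sec:upper} and~\ref{sec:exact}.
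By compactness of the unit sphere, $C\langle\s,\e\rangle\|\e\|+\langle\e,\nabla^2\Psi(\x^*)\e\rangle\geq c\|\e\|^2$ whenever $\e_A\geq\bm0$.
Thus, for $\x=\x^*+\e\geq\bm0$ near $\x^*$, Taylor's formula gives
\begin{align}\label{growth}
\Psi(\x)-\Psi^*\asymp\langle\nabla\Psi(\x),\e\rangle\asymp\langle\s,\e\rangle+\|\e\|^2.
\end{align}
The next assumption is used only where stated.

\begin{assumption}[Strict complementarity]\label{as:sc}
$N\geq1$, and $s_i>0$ for all $i\in A$.
\end{assumption}

\subsection{The Lane--Emden Equation}
Let $u$ be the unique solution of
\begin{align}\label{LE}
u''+\frac3tu'+u^2=0,\qquad u(0)=1,\quad u'(0)=0,
\end{align}
and let $[0,t_0)$ be the maximal interval on which $u>0$.
Since $(t^3u')'=-t^3u^2$, the function $u$ is strictly decreasing. Define
\begin{align*}
p(t)=-\frac{tu'(t)}{u(t)},\qquad \chi(t)=p(t)^2(p(t)-3).
\end{align*}

\begin{lemma}\label{lem:LE}
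We have $t_0<\infty$, and $p$ increases strictly from $0$ to $\infty$ on $[0,t_0)$.
Define $t_*$ by $p(t_*)=3$, and let $u_*=u(t_*)$. Then, the following statements hold on $[0,t_0)$.
\begin{enumerate}
\item[(i)] There exists $\zeta_*>0$ such that $t^2(u(t)-u_*)+\zeta_*\chi(t)\geq0$.
\item[(ii)] The function $t^2(u(t)+u_*)$ is strictly increasing.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w=t^2u$, and let a dot denote $t\,d/dt$. From~\eqref{LE}, we obtain
\begin{align*}
\dot w=w(2-p),\qquad \dot p=w-p(2-p),\qquad \ddot p=p\dot p+p(2-p)^2.
\end{align*}
As $t\to0$, we have $p\sim t^2/4$ and $\dot p\sim t^2/2$.
The last equation shows that $p$ and $\dot p$ stay positive and that $\dot p\geq p^2/2$.
Hence $t_0<\infty$. Since $u(t_0)=0>u'(t_0)$, we have $p\to\infty$ at $t_0$.

(i) The function $Z=\dot p-p(2-p)/2$ is positive near $0$.
At a first zero, we would have $0<p<2$ and $\dot Z=\frac32p(2-p)>0$, which is impossible.
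Thus $Z>0$, and $w/p^2$ is decreasing because its logarithmic derivative is $-2Z/p$.
The function $\zeta=t^2/(p\dot p)$ is nonincreasing because
\begin{align*}
-\frac{\dot\zeta}{\zeta}=\frac{\dot p}{p}+\frac{p(2-p)^2}{\dot p}+p-2\geq2|2-p|+p-2\geq0.
\end{align*}
Take $p$ as the independent variable. Then $\frac{w}{p^2}\frac{d(1/u)}{dp}=\zeta$.
The two monotonicity properties give, on either side of $p=3$,
\begin{align*}
\frac{w}{p^2}\Bigl(\frac1{u_*}-\frac1u\Bigr)\geq\int_p^3\zeta(q)\,dq\geq\zeta(3)(3-p).
\end{align*}
Multiplying by $u_*p^2$ proves (i) with $\zeta_*=u_*\zeta(3)$.

(ii) The function $Y=w(w-4p+p^2)$ vanishes at $t=0$ and satisfies $\dot Y=-w(2-p)p^2$.
Hence $w\leq4$ at $p=2$. Since $w$ is largest there, $w\leq4$ everywhere.
The derivative of $t^2(u+u_*)$ is $t(2u_*-u(p-2))$, so it suffices to show $u(p-2)<2u_*$ for $p>2$. In this range,
\begin{align*}
0<\frac{d}{dp}\log\bigl(u(p-2)\bigr)=\frac{w}{(p-2)(w+p(p-2))}\leq\frac{4}{(p-2)(4+p(p-2))}.
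\end{align*}
We have $u(p-2)=u_*$ at $p=3$. Substituting $q=p-2$, we obtain
\begin{align*}
\log\frac{u(p-2)}{u_*}\leq\int_1^\infty\frac{4\,dq}{q(q^2+6)}=\frac{\log7}{3}<\log2.
\end{align*}
This proves (ii).
\end{proof}

\section{Local Convergence Rate of MMBPGe}\label{sec:upper}
\subsection{One-Step Estimates}
We measure steps in relative terms. Let
\begin{align*}
\e^k=\x^k-\x^*,\quad \delta_i^k=\frac{x_i^{k-1}}{x_i^k}-1,\quad D_k=D_\phi(\x^{k-1},\x^k),\quad \bm G^k=\nabla(\hat f_k+g)(\y^k).
\end{align*}
Then $y_i^k=x_i^k(1-\beta_k\delta_i^k)$. The optimality condition of the subproblem can be written in the two forms
\begin{align}\label{rec}
\frac1{x_i^{k+1}}=\frac1{y_i^k}+\pi_i^kG_i^k,\qquad
\delta_i^{k+1}=\frac{\beta_k\delta_i^k}{1-\beta_k\delta_i^k}+\pi_i^kx_i^kG_i^k,
\end{align}
where $\pi_i^k=\lambda_k/(1+(\nu+\lambda_k\eta_i)x_i^{k+1}y_i^k)\in(0,\lambda_k]$. When $\x^k,\y^k\in U$, we have
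\begin{align}\label{G}
G_i^k=\partial_i\Psi(\y^k)+b_i(\y^k)-\frac{b_i(\x^k)}{1-\beta_k\delta_i^k}.
\end{align}
In particular, $y_i^kG_i^k\to0$ as $\x^k,\y^k\to\x^*$.
The subproblem is solvable if $\nu>0$ or if $\lambda_k|y_i^kG_i^k|<1$ for all $i$, so it is always solvable near $\x^*$.

We call iteration $k$ \emph{local} if $\|\e^k\|+\|\dl^k\|$ is below a sufficiently small constant.
At such an iteration,~\eqref{rec} and~\eqref{G} give
\begin{align}\label{step}
\|\e^{k+1}\|+\|\dl^{k+1}\|\leq C(\|\e^k\|+\|\dl^k\|).
\end{align}
Moreover, $D_k=\frac12\sum_i(1+\nu(x_i^k)^2)(\delta_i^k)^2+O(\|\dl^k\|^3)$.
For $\y=\x^k+\beta(\x^k-\x^{k-1})$ with $\beta\in[0,1]$, the expansions $z-\log(1+z)=\frac{z^2}2-\frac{z^3}3+O(z^4)$ and $\frac z{1-z}+\log(1-z)=\frac{z^2}2+\frac{2z^3}3+O(z^4)$ yield
\begin{align}\label{expand}
D_\phi(\x^k,\y)=\beta^2D_k+\frac{\beta^2+2\beta^3}{3}\sum_i(\delta_i^k)^3+O(\|\dl^k\|^4).
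\end{align}
If an epoch of length $J$ ends at a local iteration $k$, then the trial point is positive, so~\eqref{test} holds. Therefore,
\begin{align}\label{minlen}
\frac1{J+1}\leq1-\gamma_J^2\leq1-\rho+C\|\dl^k\|.
\end{align}

We use a variant $E_k$ of the potential function of~\cite{TTI,Zhang}, together with a dissipation term $R_k$:
\begin{align*}
E_k=\Psi(\x^k)-\Psi^*+\frac{D_k}{\lambda_{k-1}}+D_g(\x^{k-1},\x^k),\qquad
R_k=D_k-D_\phi(\x^k,\y^k)+\|\dl_I^k\|^2.
\end{align*}
The restart test ensures $R_k\geq(1-\rho)D_k+\|\dl_I^k\|^2$.
At local iterations,~\eqref{growth} gives $E_k\asymp\langle\s,\e^k\rangle+\|\e^k\|^2+\|\dl^k\|^2$.

\begin{lemma}\label{lem:energy}
At every local iteration, $E_{k+1}\leq E_k-cR_k+CE_kD_k$.
\end{lemma}
\begin{proof}
Let $F(\z)=\hat f_k(\y^k)+\langle\nabla\hat f_k(\y^k),\z-\y^k\rangle+g(\z)+\lambda_k^{-1}D_\phi(\z,\y^k)$.
Assumption~\ref{as:aux}(i) gives $F\geq\Psi$. Since $\nabla F(\x^{k+1})=\bm0$, we have
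\begin{align*}
\Psi^*+E_{k+1}\leq F(\x^{k+1})+D_F(\x^k,\x^{k+1})=F(\x^k)=\Psi(\x^k)-D_{\hat f_k}(\x^k,\y^k)+\frac{D_\phi(\x^k,\y^k)}{\lambda_k}.
\end{align*}
Using $D_g(\x^k,\y^k)=\beta_k^2D_g(\x^{k-1},\x^k)$, we obtain
\begin{align}\label{en}
E_{k+1}\leq E_k-D_{\hat f_k+g}(\x^k,\y^k)-\frac{D_k-D_\phi(\x^k,\y^k)}{\lambda_k}+\bigl|\lambda_k^{-1}-\lambda_{k-1}^{-1}\bigr|D_k.
\end{align}
The Hessian of $\hat f_{\x}+g$ at $\z$ is $\nabla^2\Psi(\z)+\bm b'(\z)+\diag(b_i(\x)x_i/z_i^2)$.
Its $I\times I$ block has a limit $\B$ as $\x,\z\to\x^*$. Because $\hat f_{\x}-f$ is minimized at $\x$,
\begin{align}\label{BQ}
\B\succeq\Q:=\nabla^2_{II}\Psi(\x^*)\succ\bm0.
\end{align}
Apart from the nonnegative terms $b_i(\x)x_i/z_i^2$ with $i\in A$, the Hessian is bounded. Young's inequality then gives
\begin{align*}
D_{\hat f_k+g}(\x^k,\y^k)\geq c\beta_k^2\|\dl_I^k\|^2-C\|\x_A^k\|^2\|\dl^k\|^2\geq c\beta_k^2\|\dl_I^k\|^2-CE_kD_k.
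\end{align*}
Either $\beta_k\geq1/5$, or $\beta_k=0$ and $D_k-D_\phi(\x^k,\y^k)=D_k\geq c\|\dl_I^k\|^2$.
In both cases, the two middle terms on the right of~\eqref{en} add up to at most $-c'R_k+CE_kD_k$ for some $c'>0$.
Since $\Lambda$ is Lipschitz continuous, the last term is at most $C(\|\dl_I^k\|+E_k)D_k\leq\frac{c'}2\|\dl_I^k\|^2+CE_kD_k$.
\end{proof}

When $\rho=1$, the dissipation in a single step can be negligible.
The next lemma supplies a second quantity that grows whenever little is dissipated. Let
\begin{align*}
S_k=\sum_{i\in A}\delta_i^k,\qquad \psi_k=\lambda_*\sum_{i\in A}b_i(\x^*)x_i^k.
\end{align*}

\begin{lemma}\label{lem:virial}
At every local iteration, $\|\dl_A^{k+1}\|\leq\beta_k\|\dl_A^k\|+CE_k$ and
\begin{align}\label{virial}
S_{k+1}\geq\beta_k(S_k+\psi_k-\psi_{k-1})+cE_k-C(R_k+R_{k+1}).
\end{align}
\end{lemma}
\begin{proof}
We have $\|\y^k-\x^k\|=O(\|\dl_I^k\|+E_k)$. By~\eqref{G}, for every $i$,
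\begin{align}\label{G2}
G_i^k=\partial_i\Psi(\x^k)-\beta_kb_i(\x^*)\delta_i^k+O(\|\dl_I^k\|+E_k).
\end{align}
For $i\in A$, we have $x_i^k=O(E_k^{1/2})$, $x_i^k\partial_i\Psi(\x^k)=O(E_k)$, and $\pi_i^k=\lambda_*+O(E_k^{1/2})$. Hence
\begin{align*}
\pi_i^kx_i^kG_i^k=\lambda_*x_i^k\partial_i\Psi(\x^k)+\beta_k\lambda_*b_i(\x^*)(x_i^k-x_i^{k-1})+O\bigl(E_k^{1/2}(\|\dl_I^k\|+E_k)\bigr).
\end{align*}
This is $O(E_k)$, so~\eqref{rec} gives the first claim.

Let $\Delta=\|\dl_I^k\|+\|\dl_I^{k+1}\|+E_k$.
Applying~\eqref{rec} and~\eqref{G2} to $i\in I$ gives $\|\nabla_I\Psi(\x^k)\|\leq C\Delta$.
By~\eqref{growth}, it follows that $\sum_{i\in A}x_i^k\partial_i\Psi(\x^k)\geq c(\Psi(\x^k)-\Psi^*)-CE_k^{1/2}\Delta$.
We now sum~\eqref{rec} over $A$ and use $z/(1-z)\geq z+z^2/2$ for $|z|<1$:
\begin{align*}
S_{k+1}-\beta_k(S_k+\psi_k-\psi_{k-1})\geq\tfrac12\beta_k^2\|\dl_A^k\|^2+c(\Psi(\x^k)-\Psi^*)-CE_k^{1/2}\Delta.
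\end{align*}
The first two terms on the right add up to at least $c'E_k-CR_k$ for some $c'>0$, because either $\beta_k\geq1/5$ or $R_k\geq D_k$.
Since $E_k$ is small, $CE_k^{1/2}\Delta\leq\frac{c'}2E_k+C(R_k+R_{k+1})$. This proves~\eqref{virial}.
\end{proof}

\subsection{Convergence Rate}
Let $\tau(\varepsilon)=\varepsilon^{-1/2}+(1-\rho)\varepsilon^{-1}$. We show that the potential is halved within $O(\tau)$ iterations.

\begin{lemma}\label{lem:half}
There exist $K,\varepsilon_0>0$, independent of $\rho$, with the following property.
If $k'$ is local and $E_{k'}\leq\varepsilon$ with $0<\varepsilon\leq\varepsilon_0$, then all iterations $k\in\mathcal W:=(k',k'+K\tau(\varepsilon)]$ are local and satisfy $E_k\leq2\varepsilon$, and one of them satisfies $E_k\leq\varepsilon/2$.
\end{lemma}
\begin{proof}
Write $\tau=\tau(\varepsilon)$. The constants below do not depend on $K$, and $\varepsilon_0$ is chosen after $K$.

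\emph{Step 1: the total dissipation.}
We use induction on $k$. As long as $E_k\leq2\varepsilon$, the next iteration is local by~\eqref{step}.
If $1-\rho\geq\sqrt\varepsilon$, the error term in Lemma~\ref{lem:energy} is at most $C\sqrt\varepsilon R_k$ and is absorbed by $-cR_k$.
Otherwise, $\tau\leq2\varepsilon^{-1/2}$, and the error terms add up to at most $CK\varepsilon^{3/2}\leq\varepsilon$.
In both cases, $E_k\leq2\varepsilon$ on $\mathcal W$ and
\begin{align}\label{budget}
\sum_{k\in\mathcal W}R_k\leq C\varepsilon.
\end{align}
Suppose from now on that $E_k>\varepsilon/2$ on $\mathcal W$.

\emph{Step 2: epochs are not long.}
Let $J_0=\lceil K_0\varepsilon^{-1/2}\rceil$, and suppose that $a+1,\ldots,a+2J_0\in\mathcal W$ are not restarts.
Then $1-\beta_k\leq4/J_0$ for $a+J_0\leq k<a+2J_0$.
The numbers $S_k$, $\psi_k$, and $V_k:=S_k-\psi_{k-1}$ are $O(\sqrt\varepsilon)$. For these $k$,~\eqref{virial} gives
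\begin{align*}
V_{k+1}-V_k\geq c\varepsilon-C\sqrt\varepsilon/J_0-C(R_k+R_{k+1}).
\end{align*}
Summation yields $cJ_0\varepsilon\leq C\sqrt\varepsilon$, which is false for a large constant $K_0$. Fix such a $K_0$.
Then any $2J_0$ consecutive iterations in $\mathcal W$ include a restart.
For large $K$, the epochs contained in $\mathcal W$ therefore have total length at least $K\tau/2$.

\emph{Step 3: each epoch dissipates.}
Let $[a,a+J]\subset\mathcal W$ be an epoch, and let $\mathcal R=\sum_{k=a}^{a+J}R_k$.
By~\eqref{minlen} and Step 2, $c/(\varepsilon\tau)\leq J\leq2J_0$.
Let $J'=\min\{J,\lfloor c_1\varepsilon^{-1/2}\rfloor\}$, where $c_1$ is a small constant.
Since $\beta_a=0$, Lemma~\ref{lem:virial} gives $\|\dl_A^{a+j}\|\leq Cj\varepsilon$ for $1\leq j\leq J'$.
For these $j$, we thus have $|\psi_{a+j}-\psi_{a+j-1}|\leq Cc_1\varepsilon$ and $j\|\dl_A^{a+j}\|\leq Cc_1^2$.
We fix $c_1$ so small that~\eqref{virial} and~\eqref{expand} imply
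\begin{align}
S_{a+j+1}&\geq\gamma_jS_{a+j}+c_2\varepsilon-C(R_{a+j}+R_{a+j+1}),&&0\leq j<J',\label{s3a}\\
R_{a+j}&\geq(1-\gamma_j^2)D_{a+j}-C\|\dl_A^{a+j}\|^3\geq c\|\dl_A^{a+j}\|^2/j,&&1\leq j\leq J',\label{s3b}
\end{align}
with a constant $c_2>0$. In~\eqref{s3b}, the cubic terms indexed by $I$ are absorbed by $\|\dl_I^{a+j}\|^2$.
Since $\gamma_0=0$ and $j(1-\gamma_j)\leq4$, induction in~\eqref{s3a} gives $S_{a+j}\geq c_2j\varepsilon/5-C\mathcal R$ for $1\leq j\leq J'$.
Hence, either $\mathcal R\geq cJ'\varepsilon$, or $S_{a+j}\geq cJ'\varepsilon$ for all $j\in[J'/2,J']$.
Using $J'\varepsilon\leq1$ in the first case and~\eqref{s3b} in the second, we find $\mathcal R\geq c(J'\varepsilon)^2$.
As $J'\geq cJ$, this gives
\begin{align*}
\mathcal R\geq cJ^2\varepsilon^2\geq cJ\varepsilon/\tau.
\end{align*}
We sum over the epochs in $\mathcal W$, counting each $R_k$ at most twice.
This yields $\sum_{k\in\mathcal W}R_k\geq cK\varepsilon$, which contradicts~\eqref{budget} for large $K$.
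\end{proof}

At the boundary, convergence of the iterates does not immediately make the relative steps small. We need one more observation.

\begin{lemma}\label{lem:enter}
Let $\x^k\to\x^*$ under an arbitrary restart rule.
Then $\liminf_k\|\dl^k\|=0$. If there are only finitely many restarts, then $\dl^k\to\bm0$.
\end{lemma}
\begin{proof}
By~\eqref{rec}, $(1+\delta_i^{k+1})(1-\beta_k\delta_i^k)=1+\pi_i^ky_i^kG_i^k\to1$.
If there are infinitely many restarts $k$, then $\dl^{k+1}\to\bm0$ along them.
Otherwise, $\beta_k\to1$, and $-1<\delta_i^k<1/\beta_k$ for large $k$.
Every accumulation point $(z,z')$ of $(\delta_i^k,\delta_i^{k+1})$ then satisfies $z<1$ and $z'-z=z^2/(1-z)$.
Thus $z'\leq z$ forces $z=z'=0$.
We apply this once with $z=\limsup_k\delta_i^k$ and once with $z'=\liminf_k\delta_i^k$.
\end{proof}

\begin{theorem}[Local rate of MMBPGe]\label{thm:upper}
Suppose that Assumptions~\ref{as:aux} and~\ref{as:sosc} hold.
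There exist $C>0$ and a neighborhood $U_0$ of $\x^*$ such that, for all $\rho\in(0,1]$ and $\x^0\in U_0\cap\R_{++}^d$, MMBPGe converges to $\x^*$ and
\begin{align*}
\Psi(\x^k)-\Psi^*\leq C\Bigl(\frac1{k^2}+\frac{1-\rho}{k}\Bigr),\qquad k\geq1.
\end{align*}
Moreover, every run that converges to $\x^*$ satisfies $\dl^k\to\bm0$ and obeys this bound after a shift of $k$.
\end{theorem}
\begin{proof}
Choose $U_0$ so that iteration $0$ is local and $E_0\leq\varepsilon_0$. Let $\varepsilon_l=2^{-l}\varepsilon_0$.
Lemma~\ref{lem:half} gives indices $0=k'_0<k'_1<\cdots$ such that $E_k\leq2\varepsilon_l$ on $[k'_l,k'_{l+1}]$ and
$k'_{l+1}\leq K\sum_{j\leq l}\tau(\varepsilon_j)\leq4K\tau(\varepsilon_l)$.
For $k\geq1$ in this interval, $k\leq4K\tau(\varepsilon_l)$ implies $\varepsilon_l\leq C(k^{-2}+(1-\rho)k^{-1})$.
This proves the bound and shows $\e^k,\dl^k\to\bm0$.
For any run converging to $\x^*$, Lemma~\ref{lem:enter} provides a local iteration with $E_k\leq\varepsilon_0$, and we start the argument there.
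\end{proof}

\section{Exact Rates at the Boundary}\label{sec:exact}
For $i\in A$, let $\sigma_i^k=\lambda_*s_ix_i^k$, and let $\sg^k=(\sigma_i^k)_{i\in A}$.
Suppose that $\x^k\to\x^*$ and $s_i>0$.
Along any iterations with $\beta_k\delta_i^k\to0$, we have $G_i^k\to s_i$ and $\pi_i^k\to\lambda_*$. Then~\eqref{rec} becomes
\begin{align}\label{red}
\delta_i^{k+1}=\frac{\beta_k\delta_i^k}{1-\beta_k\delta_i^k}+(1+o(1))\sigma_i^k,\qquad
\sigma_i^{k+1}=\frac{\sigma_i^k}{1+\delta_i^{k+1}}.
\end{align}

\subsection{A Lower Bound for Arbitrary Restart Rules}
The exponent $2$ is the largest one for which $-\Delta u\geq u^q$ has no positive solution on $\R^4$~\cite[Section 8]{QS}.
The first assertion below is a discrete counterpart of this borderline fact.

\begin{theorem}[Optimality of the order $k^{-2}$]\label{thm:lower}
Suppose that Assumptions~\ref{as:aux} and~\ref{as:sosc} hold with $\s\neq\bm0$.
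Let $\x^k\to\x^*$ under an arbitrary restart rule.
Then there are infinitely many restarts, and $\limsup_kk^2(\Psi(\x^k)-\Psi^*)>0$.
\end{theorem}
\begin{proof}
Fix $i$ with $s_i>0$, and suppose that $a$ is the last restart.
By Lemma~\ref{lem:enter} and~\eqref{rec}, $x_i^{k+1}-y_i^k\leq-c(x_i^k)^2$ for large $k$.
Let $\xi_j=x_i^{a+j}$, $z_j=\xi_{j-1}+\theta_{j-1}(\xi_j-\xi_{j-1})$, and $w_j=\theta_{j-1}^2\xi_j>0$.
Using $\theta_j^2-\theta_j=\theta_{j-1}^2$, we obtain, for large $j$,
\begin{align*}
z_{j+1}-z_j=\theta_j(\xi_{j+1}-y_i^{a+j})\leq-cw_j^2/j^3,\qquad w_{j+1}-w_j=\theta_jz_{j+1}.
\end{align*}
If $z_j<0$ for some large $j$, then $w_j\to-\infty$, which is impossible.
Hence $z_j\geq0$ and $w_j$ is nondecreasing for large $j$.
It follows that $z_{j+1}\geq c\sum_{l>j}w_l^2/l^3\geq cw_jw_{j+1}/j^2$, and thus $1/w_j-1/w_{j+1}\geq c/j$.
This contradicts the divergence of the harmonic series.

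Now let $a$ be a late restart, $\sigma=\sigma_i^a$, and $J=\lfloor\sigma^{-1/2}/4\rfloor$.
Induction in~\eqref{red} gives $0<\delta_i^{a+j}\leq3j\sigma$ for $1\leq j\leq J$, because $2(3j\sigma)^2+(1+o(1))\sigma\leq3\sigma$.
Therefore $\sigma_i^{a+J}\geq\sigma\exp(-3J^2\sigma)\geq\sigma/2$, and $(a+J)^2\sigma_i^{a+J}\geq1/32-o(1)$.
The claim follows from~\eqref{growth}.
\end{proof}

\subsection{The Case $\rho<1$}
We first show, for every $\rho$, that the positive entries of $\x^*$ do not affect the leading term.

\begin{lemma}\label{lem:free}
Suppose that Assumption~\ref{as:sc} holds, and let MMBPGe with $\rho\in(0,1]$ converge to $\x^*$.
Then $\|\e_I^k\|+\|\dl_I^k\|=O(\|\sg^k\|_1)$ and $\lambda_*(\Psi(\x^k)-\Psi^*)=(1+o(1))\|\sg^k\|_1$.
\end{lemma}
\begin{proof}
Let $\M=\diag((x_i^*)^{-2}+\nu+\lambda_*\eta_i)_{i\in I}$ and $\PP=\M-\lambda_*\B$.
The convexity in Assumption~\ref{as:aux}(i) gives $\PP\succeq\bm0$.
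With $\vv^k=\x_I^k-\x_I^{k-1}$, linearizing~\eqref{rec} yields
\begin{align*}
\M\vv^{k+1}=\beta_k\PP\vv^k-\lambda_*\Q\e_I^k+o(\|\e_I^k\|+\|\vv^k\|)+O(\|\sg^k\|_1).
\end{align*}
Consider the linear map given by $\M\vv^+=\beta\PP\vv-\lambda_*\Q\e$ and $\e^+=\e+\vv^+$, where $\beta\in[0,1]$. By~\eqref{BQ},
\begin{align*}
\lambda_*\bigl(\|\e^+\|_{\Q}^2-\|\e\|_{\Q}^2\bigr)=2\beta\langle\vv^+,\PP\vv\rangle-2\|\vv^+\|_{\M}^2+\lambda_*\|\vv^+\|_{\Q}^2\leq\|\vv\|_{\PP}^2-\|\vv^+\|_{\M}^2.
\end{align*}
Thus the squared norm $\lambda_*\|\e\|_{\Q}^2+\|\vv\|_{\M}^2$ decreases by at least $\lambda_*\|\vv\|_{\B}^2$.
Over two steps, it decreases strictly unless $\vv=\vv^+=\bm0$, in which case $\e=\bm0$.
By compactness, two steps contract this norm by a factor $q<1$, uniformly in both values of $\beta$.
The norm $z_k$ of $(\e_I^k,\vv^k)$ therefore satisfies $z_{k+2}\leq(q+o(1))z_k+C\|\sg^k\|_1$.
Since $\|\sg^{k+1}\|_1/\|\sg^k\|_1\to1$ by Theorem~\ref{thm:upper}, the ratio $z_k/\|\sg^k\|_1$ is bounded.
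Finally, $\Psi(\x^k)-\Psi^*=\langle\s,\e^k\rangle+O(\|\e^k\|^2)$.
\end{proof}

Let $\omega_1=1$ and $\omega_{j+1}=\gamma_j\omega_j+1$. For $\rho<1$, define
\begin{align*}
J_\rho=\min\{j\mid\gamma_j^2>\rho\},\qquad \Omega_\rho=\frac1{J_\rho}\sum_{j=1}^{J_\rho}\omega_j.
\end{align*}
By~\eqref{gamma}, $\omega_j\sim j/4$. As $\rho\to1$, we thus have $J_\rho\sim6/(1-\rho)$ and $\Omega_\rho\sim3/(4(1-\rho))$.

\begin{theorem}[Exact rate for $\rho<1$]\label{thm:sub}
Suppose that Assumptions~\ref{as:aux},~\ref{as:sosc}, and~\ref{as:sc} hold, and let MMBPGe with $\rho<1$ converge to $\x^*$.
Then $\Psi(\x^k)-\Psi^*=\Theta(k^{-1})$.
If $\rho\neq\gamma_j^2$ for all $j$, then all late epochs have length $J_\rho$, and
\begin{align*}
\lim_{k\to\infty}k(\Psi(\x^k)-\Psi^*)=\frac{N}{\lambda_*\Omega_\rho}.
\end{align*}
\end{theorem}
\begin{proof}
We have $\dl^k\to\bm0$, and there are infinitely many restarts.
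After a late restart,~\eqref{red} keeps $\dl_A^k$ positive, so $D_k>0$.
By~\eqref{expand}, the test at the $j$th iteration after a restart reads $\gamma_j^2+o(1)>\rho$.
Hence late epochs have length at most $J_\rho$, with equality if $\rho\neq\gamma_j^2$ for all $j$.
On epochs of bounded length,~\eqref{red} gives
\begin{align*}
\frac1{\sigma_i^{k+1}}-\frac1{\sigma_i^k}=\frac{\delta_i^{k+1}}{\sigma_i^k}=\omega_{j_k+1}+o(1),\qquad i\in A.
\end{align*}
Summing over $k$ and applying Lemma~\ref{lem:free} proves both claims.
\end{proof}

\subsection{The Case $\rho=1$}
In this subsection, we suppose that Assumption~\ref{as:sc} holds and that MMBPGe with $\rho=1$ converges to $\x^*$.
Let $k_0<k_1<\cdots$ be its restarts, and let
\begin{align*}
h_l=\|\sg^{k_l}\|_1^{1/2},\qquad \va^l=\sg^{k_l}/h_l^2.
\end{align*}
Then $h_l\to0$, and $\va^l$ is a positive probability vector indexed by $A$.
We call $(\va,T)$ \emph{admissible} if $\va$ is a probability vector, $T>0$, all $t_i:=\sqrt{a_i}\,T$ are less than $t_0$, and $\sum_i\chi(t_i)=0$.
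For such a pair, we set
\begin{align*}
\bar u=\sum_ia_iu(t_i),\qquad a_i^+=a_iu(t_i)/\bar u.
\end{align*}

\begin{lemma}[Limit of an epoch]\label{lem:limit}
Every subsequence of epochs has a further subsequence along which $(\va^l,h_l(k_{l+1}-k_l))$ tends to an admissible pair $(\va,T)$ and
\begin{align*}
x_i^{k_l+j}/x_i^{k_l}=u(\sqrt{a_i}\,h_lj)+o(1),\qquad i\in A,
\end{align*}
uniformly for $0\leq j\leq k_{l+1}-k_l$. In particular, $\va^{l+1}\to\va^+$ and $h_{l+1}^2/h_l^2\to\bar u$ along it.
\end{lemma}
\begin{proof}
We may assume $\va^l\to\va$. Let $\Gamma(t)=\sum_i\chi(\sqrt{a_i}\,t)$.
Since $\chi\geq-4$ and $\chi\to\infty$ at $t_0$, there exists $T_1<t_0/\max_i\sqrt{a_i}$ with $\Gamma(T_1)>0$.
Fix $\bar q>\sup\{p(\sqrt{a_i}\,t)/t\mid i\in A,\ 0<t\leq T_1\}$.

Write $h=h_l$, $\xi_{i,j}=x_i^{k_l+j}/x_i^{k_l}$, $q_{i,0}=0$, and $q_{i,j}=\delta_i^{k_l+j}/h$ for $j\geq1$.
Let $J$ be the first $j\geq1$ such that $k_l+j$ is a restart, or $hj\geq T_1$, or $\max_{i\in A}q_{i,j}\geq\bar q$.
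For $j<J$,~\eqref{red} reads
\begin{align*}
q_{i,j+1}=\frac{\gamma_jq_{i,j}}{1-h\gamma_jq_{i,j}}+(1+o(1))ha_i^l\xi_{i,j},\qquad \xi_{i,j+1}=\frac{\xi_{i,j}}{1+hq_{i,j+1}}.
\end{align*}
By induction, $0<\xi_{i,j}\leq1$ and $0\leq q_{i,j}\leq(2\bar q^2+2)hj$ for $j\leq J$.
Thus $(1-\gamma_j)q_{i,j}=O(h)$, and all increments are $O(h)$.
By the Arzel\`a--Ascoli theorem, along a subsequence, $hJ\to T\in[0,T_1]$ and the interpolants in the time $t=hj$ converge uniformly.
Because $j(1-\gamma_j)\to3$, the limits satisfy
\begin{align*}
q_i'=-\frac3tq_i+q_i^2+a_i\xi_i,\qquad \xi_i'=-q_i\xi_i\quad\text{on }(0,T),\qquad q_i(0)=0,\quad\xi_i(0)=1.
\end{align*}
Hence $\xi_i''+3\xi_i'/t+a_i\xi_i^2=0$, so $\xi_i(t)=u(\sqrt{a_i}\,t)$ and $tq_i(t)=p(\sqrt{a_i}\,t)$.
In particular, the threshold $\bar q$ is not reached for large $l$.

By Lemma~\ref{lem:free}, $\dl_I^{k_l+j}=O(h^2)$ for $1\leq j\leq J$.
If $k_l+J$ is a restart, then~\eqref{minlen} gives $1/(J+1)=O(h)$. Otherwise $hJ\geq T_1$. Therefore $T>0$.
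At $k=k_l+J-1$ and at $k=k_l+J$,~\eqref{expand} shows that the trial point $\y$ satisfies
\begin{align*}
D_\phi(\x^k,\y)-D_k=h^3\sum_{i\in A}\Bigl(q_i(T)^3-\frac3Tq_i(T)^2\Bigr)+o(h^3)=\frac{h^3}{T^3}\bigl(\Gamma(T)+o(1)\bigr).
\end{align*}
Since $k_l+J-1$ is not a restart, $\Gamma(T)\leq0$, and so $T<T_1$.
Consequently, $k_l+J$ is a restart for large $l$. Its trial point is positive, so $\Gamma(T)\geq0$.
\end{proof}

The map $\va\mapsto\va^+$ need not preserve the order of the entries, since $t^2u(t)$ is not monotone.
Nevertheless, it makes them more uniform in the Euclidean sense.

\begin{lemma}[Synchronization]\label{lem:sync}
If $(\va,T)$ is admissible, then $\|\va^+\|\leq\|\va\|$.
If equality holds, then $t_i=t_*$ whenever $a_i>0$. In that case, $\va$ is uniform on its support, $\va^+=\va$, and $\bar u=u_*$.
\end{lemma}
\begin{proof}
Summing Lemma~\ref{lem:LE}(i) over the points $t_i$ gives $T^2(\bar u-u_*)\geq0$.
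By Lemma~\ref{lem:LE}(ii), the function $F(t)=t^2(u(t)+\bar u)$ is then strictly increasing.
Define $\bar t\in(0,t_0)$ by $u(\bar t)=\bar u$. Since $\sum_ia_i(u(t_i)-\bar u)=0$, we have
\begin{align*}
T^2\bar u^2\bigl(\|\va^+\|^2-\|\va\|^2\bigr)=\sum_ia_i(u(t_i)-\bar u)F(t_i)=\sum_ia_i\bigl(u(t_i)-u(\bar t)\bigr)\bigl(F(t_i)-F(\bar t)\bigr).
\end{align*}
Each term is nonpositive, and it vanishes only if $a_i=0$ or $t_i=\bar t$.
If all terms vanish, then $\sum_i\chi(t_i)=0$ and $\chi(0)=0$ give $\chi(\bar t)=0$, that is, $\bar t=t_*$.
\end{proof}

We define two absolute constants and a profile by
\begin{align*}
\kappa=u_*^{-1/2},\qquad \alpha=\frac{t_*}{\kappa-1},\qquad \mathcal P(z)=\alpha^2z^2\,u(\alpha(z-1)).
\end{align*}
The function $\mathcal P$ is positive on $[1,\kappa]$, with $\mathcal P(1)=\mathcal P(\kappa)=\alpha^2$ and $\mathcal P'(1)>0$.
A rough numerical integration, which the proofs do not use, gives $t_*\approx4.1$ and $\kappa\approx2.3$, with $\mathcal P$ ranging from about $10$ to about $17$.

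\begin{theorem}[Exact rate for $\rho=1$]\label{thm:main}
Suppose that Assumptions~\ref{as:aux},~\ref{as:sosc}, and~\ref{as:sc} hold, and let MMBPGe with $\rho=1$ converge to $\x^*$.
Then its restart times satisfy $k_{l+1}/k_l\to\kappa$. Moreover, as $l\to\infty$,
\begin{align*}
x_i^k=\frac{\mathcal P(k/k_l)+o(1)}{\lambda_*s_i\,k^2}\quad(i\in A),\qquad
\Psi(\x^k)-\Psi^*=\frac{N}{\lambda_*}\cdot\frac{\mathcal P(k/k_l)+o(1)}{k^2},
\end{align*}
uniformly for $k_l\leq k\leq k_{l+1}$.
\end{theorem}
\begin{proof}
We first show that $\|\va^l\|^2$ converges.
If it does not, choose $z\notin\{1,\frac12,\ldots,\frac1N\}$ strictly between its lower and upper limits.
Then $\|\va^l\|^2\leq z<\|\va^{l+1}\|^2$ for infinitely many $l$.
Lemma~\ref{lem:limit} gives an admissible pair with $\|\va\|^2\leq z\leq\|\va^+\|^2$.
By Lemma~\ref{lem:sync}, $z=\|\va\|^2$ and $\va$ is uniform on its support. This contradicts the choice of $z$.

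Consequently, equality holds in Lemma~\ref{lem:sync} for every limit given by Lemma~\ref{lem:limit}.
Thus $\va^{l+1}-\va^l\to\bm0$, $h_{l+1}^2/h_l^2\to u_*$, and every accumulation point of $\{\va^l\}_l$ is uniform on its support.
There are finitely many such vectors, so $\va^l$ converges to one of them, say $\va$.
If $a_i=0$, then Lemma~\ref{lem:limit} gives
\begin{align*}
\frac{a_i^{l+1}}{a_i^l}=\frac{x_i^{k_{l+1}}}{x_i^{k_l}}\cdot\frac{h_l^2}{h_{l+1}^2}\to\frac1{u_*}>1,
\end{align*}
which is incompatible with $0<a_i^l\to0$.
Hence $a_i=1/N$ for all $i\in A$, and $h_l(k_{l+1}-k_l)\to\sqrt Nt_*$.

Since $h_l/h_{l+1}\to\kappa>1$, the Stolz--Ces\`aro theorem gives
\begin{align*}
\lim_{l\to\infty}h_lk_l=\lim_{l\to\infty}\frac{k_{l+1}-k_l}{h_{l+1}^{-1}-h_l^{-1}}=\sqrt N\alpha.
\end{align*}
In particular, $k_{l+1}/k_l\to\kappa$. For $k=zk_l\in[k_l,k_{l+1}]$, Lemma~\ref{lem:limit} yields, uniformly,
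\begin{align*}
k^2\sigma_i^k=z^2(h_lk_l)^2a_i^l\,\frac{x_i^k}{x_i^{k_l}}=\alpha^2z^2u(\alpha(z-1))+o(1).
\end{align*}
This is the formula for $x_i^k$. The formula for the gap follows from Lemma~\ref{lem:free}.
\end{proof}

Thus the first $k$ iterations contain $(1+o(1))\log k/\log\kappa$ restarts, and $k^2(\Psi(\x^k)-\Psi^*)$ oscillates forever.
The range of this oscillation depends only on $N/\lambda_*$. It does not depend on the multipliers, the Hessian, or the initial point.

\section{MMBPGe for KL-NMF}\label{sec:nmf}
Let $\x=(\W,\HH)$ and $\nu=1$, and let $f$ be the loss in~\eqref{prob:nmf}, with the logarithmic term omitted where $X_{ij}=0$.
For $\alpha_{ilj}=W_{il}H_{lj}/(\W\HH)_{ij}$, the auxiliary function of~\cite{LS,TTI} is
\begin{align*}
\hat f_{\x}(\W',\HH')=\sum_{i,j}\Bigl(X_{ij}\log X_{ij}-X_{ij}\sum_l\alpha_{ilj}\log\frac{W'_{il}H'_{lj}}{\alpha_{ilj}}-X_{ij}+(\W'\HH')_{ij}\Bigr).
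\end{align*}
By~\cite[Theorem 4.1]{TTI}, the function $L(\x)\phi-\hat f_{\x}$ is convex on the positive orthant, where
\begin{align*}
L(\x)=\max\Bigl\{\max_{i,l}\sum_j\alpha_{ilj}X_{ij},\ \max_{l,j}\sum_i\alpha_{ilj}X_{ij},\ m,\ n\Bigr\}.
\end{align*}
We take $\Lambda=\varsigma/L$ with a fixed $\varsigma\in(0,1]$. The synthetic experiments in~\cite{TTI} use $\varsigma=1$.

\begin{proposition}\label{prop:aux}
Assumption~\ref{as:aux} holds at every $\x^*\geq\bm0$ with $f(\x^*)<\infty$.
\end{proposition}
\begin{proof}
Near $\x^*$, we have $(\W\HH)_{ij}>0$ whenever $X_{ij}>0$.
Hence $f$ is analytic and $L$ is Lipschitz continuous there.
Condition (i) follows from Jensen's inequality and the cited theorem.
Define the entries of $\bm b$ corresponding to $W_{il}$ and $H_{lj}$ as
\begin{align*}
\sum_{j:X_{ij}>0}\frac{X_{ij}H_{lj}}{(\W\HH)_{ij}}\qquad\text{and}\qquad\sum_{i:X_{ij}>0}\frac{X_{ij}W_{il}}{(\W\HH)_{ij}},
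\end{align*}
respectively. Then $\nabla f+\bm b$ is the gradient of $\sum_{i,j}(\W\HH)_{ij}$, and differentiating $\hat f_{\x}$ gives (ii).
\end{proof}

We next show that $\ell_1$ regularization always leads to the boundary.
The proof combines the standard rescaling of penalized factors (see, e.g.,~\cite{CL}) with an exchange argument of the kind used for common entropy in~\cite{KLE}.

\begin{proposition}\label{prop:zeros}
Let $g=\mu_{\W}\|\W\|_1+\mu_{\HH}\|\HH\|_1$ with $\mu_{\W},\mu_{\HH}>0$.
Every local minimizer of~\eqref{prob:nmf} has $N\geq2(r-1)$.
\end{proposition}
\begin{proof}
Suppose that two columns $\bm w_1,\bm w_2$ of $\W$ are positive.
The corresponding rows $\bm h_1,\bm h_2$ of $\HH$ are nonzero, since otherwise shrinking a column would decrease $\Psi$.
Let $M_l=\|\bm w_l\|_1\|\bm h_l\|_1$, and assume $M_1\leq M_2$.
By optimality under rescaling, the penalty of the $l$th pair is $2(\mu_{\W}\mu_{\HH}M_l)^{1/2}$.
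For small $t>0$, replace $\bm w_1$ by $\bm w_1-t\bm w_2$ and $\bm h_2$ by $\bm h_2+t\bm h_1$, and rescale both pairs optimally.
This preserves $\W\HH$ and moves the amount $t\|\bm w_2\|_1\|\bm h_1\|_1$ from $M_1$ to $M_2$.
The penalty decreases by strict concavity of the square root, a contradiction.
Hence at least $r-1$ columns of $\W$ contain a zero. The same argument applies to the rows of $\HH$.
\end{proof}

The remaining assumptions hold generically, by the classical argument of~\cite{SR}.
They also hold in explicit examples with the uniform weights used in~\cite{TTI}.

\begin{proposition}\label{prop:generic}
\begin{enumerate}
\item[(i)] Fix $\X$ and $\bm\eta$. For almost every $\bm\mu\in\R_+^d$, every local minimizer of~\eqref{prob:nmf} satisfies Assumption~\ref{as:sosc} and has $s_i>0$ for all $i\in A$.
\item[(ii)] Let $\X$ be block diagonal with $r\geq2$ positive blocks, and let $\mu_i+\eta_i>0$ for all $i$.
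Then~\eqref{prob:nmf} has a local minimizer satisfying Assumptions~\ref{as:sosc} and~\ref{as:sc}, with $N=(r-1)(m+n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Fix a support $I$. By Sard's theorem, for almost every $\bm\mu_I$, all critical points of $\Psi$ on the corresponding open face are nondegenerate.
They are then countable, and they do not depend on $\bm\mu_A$.
For almost every $\bm\mu_A$, we have $\partial_if+\mu_i\neq0$ at each of them for all $i\in A$.
At a local minimizer, the necessary optimality conditions now give $\s_A>\bm0$ and $\nabla_{II}^2\Psi\succ\bm0$.
Fubini's theorem and the finiteness of the number of supports complete the proof.

(ii) Consider the face on which the $l$th column of $\W$ and the $l$th row of $\HH$ are supported on the $l$th block.
In the variables $\log x_i$, the function $\Psi$ is coercive on this face and has a positive definite Hessian.
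Its minimizer therefore satisfies $\s_I=\bm0$ and $\nabla_{II}^2\Psi\succ\bm0$.
For an entry $W_{il}$ outside the support, $X_{ij}H_{lj}=0$ for all $j$, so its multiplier is at least $\sum_jH_{lj}>0$.
The same holds for $\HH$.
\end{proof}

Combining Proposition~\ref{prop:aux} with Theorems~\ref{thm:upper},~\ref{thm:sub}, and~\ref{thm:main} answers the question of the introduction.

\begin{corollary}
Let $(\W^*,\HH^*)$ be a local minimizer of~\eqref{prob:nmf} satisfying Assumption~\ref{as:sosc}.
For every $\rho\in(0,1]$, MMBPGe converges to it from all nearby positive points, with gap $O(k^{-2}+(1-\rho)k^{-1})$.
If Assumption~\ref{as:sc} also holds, then every run converging to it has gap $\Theta(k^{-1})$ for $\rho<1$ and $\Theta(k^{-2})$ for $\rho=1$.
In the latter case, the ratio of consecutive restart times tends to $\kappa$.
\end{corollary}

\begin{remark}
For $\rho=0.999$, we have $J_\rho\approx6000$ and $\Omega_\rho\approx750$.
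The synthetic experiments in~\cite{TTI} stop after 3000 iterations.
Hence the activations of~\eqref{test} counted in Tables 1 and 4 there would not occur with a quadratic kernel. They are caused by the higher-order terms in~\eqref{expand}.
\end{remark}

\begin{remark}
The theorems also apply without majorization.
For example, let $f(\x)$ be the KL divergence between nonzero count data $\z$ and a nonnegative linear image of $\x$.
With $\nu=0$, the function $\|\z\|_1\phi-f$ is convex~\cite{BBT}.
Assumption~\ref{as:aux} then holds wherever $f$ is finite, with $\hat f_{\x}=f$, $\bm b=\bm0$, and $\Lambda\equiv1/\|\z\|_1$.
This gives the same rates for Poisson linear inverse problems with Burg's entropy.
\end{remark}

\section{Conclusions}\label{sec:con}
We have determined the rate of MMBPGe at nondegenerate solutions with zero entries.
For $\rho<1$, the restarts become periodic (apart from countably many $\rho$), and the gap remains of order $k^{-1}$.
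For $\rho=1$, the restart times grow geometrically, the vanishing entries synchronize, and the gap has the order $k^{-2}$, which no other restart rule improves.
The upper bounds hold without strict complementarity.

The results are local and concern isolated minimizers.
In particular, they do not cover unregularized KL-NMF, whose minimizers can be rescaled.
They suggest $\rho=1$ as the default value of the restart parameter, although we have not tested this numerically.

\end{document}
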